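# The Exact Regret of Greedy Algorithms in Multi-Armed Bandits with Many Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Bayesian regret of the greedy algorithm in the many-armed model of Bayati, Hamidi, Johari and Khosravi, with $k$ arms and horizon $T$. For a 1-regular prior and arbitrary subgaussian rewards, the regret is $O(k+Tk^{-1/2}\log^{1/4}k)$, and this bound cannot be improved. The guarantee for subsampled greedy therefore falls from $\tilde O(T^{3/4})$ to $O(T^{2/3}\log^{1/6}T)$. The regret is $\Theta(k+T/\sqrt k)$ when the best arms remain noisy, and $O(k+T/k)$ when rewards never exceed one. We also prove a first-order formula for the regret that holds for every subgaussian family, and we evaluate its constants for Bernoulli and Gaussian rewards. Finally, for Gaussian rewards and $k\ge\sqrt T$, the smallest regret of any policy is $(1+o(1))\sqrt{2T\log T\log\log T}$. Hence no subsample size makes greedy rate-optimal for Gaussian rewards.

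**Key words:** greedy algorithms, many-armed bandit, Bayesian regret, ladder heights

## 1. Introduction

A decision-maker has $T$ periods in which to pull $k$ arms, whose mean rewards are drawn independently from a prior. The greedy algorithm (Greedy) samples every arm once and then always follows the highest sample mean. Its subsampled version (SS-Greedy) does so on $m$ randomly chosen arms. Bayati et al. (2020) found that these rules do remarkably well when $k\ge\sqrt T$. Their explanation is that discarding a good arm matters little when many others are available.

They proved that SS-Greedy is optimal up to logarithmic factors for Bernoulli rewards. For other rewards they obtained weaker upper bounds and left rate-optimality undecided. We settle this question and find the correct rates. Table 1 compares the results for a uniform prior.

**Table 1.** Bayesian regret under a uniform prior.

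| Setting | Bayati et al. (2020) | This paper |
|---|---|---|
| Greedy, subgaussian rewards | $O(k\log k+T(\log T/k)^{1/3})$ | $O(k+Tk^{-1/2}\log^{1/4}k)$, tight |
| Greedy, rewards at most 1 | $O(k\log k+T\log T/k)$, Bernoulli only | $O(k+T/k)$ |
| Greedy, Bernoulli | as above | $\sim k+T/(3k)$ |
| Greedy, Gaussian | $O(k\log k+T\sqrt{\log T/k})$ | $\sim A_Gk+B_GT/\sqrt k$ |
| Best policy, Gaussian, $k\ge\sqrt T$ | $\Omega(\sqrt T)$ and $O(\sqrt T\log^2T)$ | $\sim\sqrt{2T\log T\log\log T}$ |

Here $A_G\approx0.956$ and $B_G\approx0.527$. The two equivalents for Greedy hold when $k\to\infty$ and $k=o(T/\log^{3/2}T)$.

In §3 we compute the optimal regret for Gaussian rewards, which serves as a benchmark. Our main results, on Greedy, are in §4. Greedy eventually settles on an arm whose running sample mean has the highest infimum. We show that its regret is, to first order, a constant cost for each arm plus $T$ times the expected gap of that final arm. The improved exponent comes from an exact identity for the minimum of a random walk, used in place of Lundberg's inequality. In §5 we compare the formulas with published simulations, and in §6 we list the rates for other priors.

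### 1.1. Related Work

The model, the two greedy algorithms, and their connection to the survival probability of a random walk are due to Bayati et al. (2020). Jedor et al. (2021) gave frequentist versions, with regret $\tilde O(T^{4/5})$ in the corresponding infinite-armed problem. Overman and Bayati (2026) extended the Bernoulli bound $\tilde O(k+T/k)$ to softmax policies. We know of no earlier improvement of the subgaussian exponent, and no matching lower bound for Greedy with Gaussian rewards.

Li et al. (2023) described Greedy through the minimum of a running average and boundary-crossing times, in order to study the probability of correct selection. We use the same description. Zhou et al. (2026) split the regret of greedy rules into an absorption term and a transient term, for a fixed number of Bernoulli arms. Theorem 4.5 identifies such a split to first order as $k\to\infty$, for general rewards. For Bernoulli rewards, survival bounds that are linear in the margin appear in Banihashem et al. (2023) and in the exercises of Slivkins (2019, Chapter 11). Our random walk tools are classical: duality and ladder variables (Feller 1971), and the recursion behind Lindley's equation and Garsia's (1965) proof of the maximal ergodic theorem.

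Optimal constants for infinitely many Bernoulli arms were found by Berry et al. (1997) and Bonald and Proutière (2013). Chan and Hu (2018) extended them to a class of rewards bounded above by the largest possible mean, which excludes Gaussian rewards. Our Algorithm 1 is a threshold rule of their type, with a confidence width taken from the law of the iterated logarithm, as in Jamieson et al. (2014). Our lower bound decouples the arms by a Lagrangian relaxation in the manner of Whittle (1988). It then spreads an error probability over many scales, an idea from Farrell (1964) and Chen et al. (2017). Ji et al. (2026) removed logarithmic factors in a different problem, the minimax regret with several exactly optimal arms.

## 2. Problem Setting and Notation

The letters $c,C$ denote positive constants that may depend on the prior and the reward family, but not on $T$ or $k$. We write $u\wedge v=\min(u,v)$ and
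$$\lambda(d)=\sqrt{\log(e/d)},\qquad 0<d\le1 .$$

*Arms and rewards.* The means $\mu_1,\dots,\mu_k\in[0,1]$ are i.i.d. The *deficit* $\Delta_i=1-\mu_i$ has a density $f$. Given the means, the arms produce independent i.i.d. reward sequences, and those of arm $i$ have a law $P_{\mu_i}$ with mean $\mu_i$. We drop the index $i$ for a generic arm, and write $\mathbb P_x,\mathbb E_x$ for conditioning on $\Delta=x$. The next two assumptions, taken from Bayati et al. (2020), hold throughout.

**Assumption 2.1.** The prior is $\beta$-regular for some $\beta>0$: $\;c_0y^\beta\le\mathbb P(\Delta\le y)\le C_0y^\beta$ for $y\in[0,1]$.

**Assumption 2.2.** If $X\sim P_\mu$, then $\mathbb Ee^{t(X-\mu)}\le e^{t^2/2}$ for all real $t$.

*Regret.* Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ periods. The *loss* and the Bayesian regret of a policy $\pi$ are
$$L_{T,k}(\pi)=\mathbb E\sum_{i}\Delta_iN_i(T),\qquad \mathrm{BR}_{T,k}(\pi)=L_{T,k}(\pi)-Te_k ,$$
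where $e_k=\mathbb E\min_{i\le k}\Delta_i=\Theta(k^{-1/\beta})$.

*Empirical deficits.* Let $D_{i,n}$ be one minus the average of the first $n$ rewards of arm $i$. Define
$$V_i=\sup_{n\ge1}D_{i,n},\qquad V_*=\min_{i\le k}V_i,\qquad \tau_i(y)=\inf\{n\ge1:D_{i,n}>y\}.$$
The strong law gives $V_i\ge\Delta_i$. We put $q(x,y)=\mathbb P_x(V\le y)$ and $F(y)=\mathbb P(V\le y)$.

## 3. Lower Bound and an Optimal Algorithm

This section concerns Gaussian rewards.

**Assumption 3.1.** $P_\mu=\mathcal N(\mu,1)$, the density $f$ is bounded, and $f(x)\to c_*>0$ as $x\downarrow0$.

Set $\Lambda=\log\log T$ and $\delta_T=\sqrt{2\Lambda(\log T)/T}$. Both theorems below are proved in Appendix A.

### 3.1. Lower Bound

**Theorem 3.2.** Under Assumption 3.1, as $T\to\infty$, uniformly over $k\ge\sqrt T$ and all policies $\pi$,
$$\mathrm{BR}_{T,k}(\pi)\ge(1-o(1))\sqrt{2T\log T\log\log T}.$$

The reason is that bad arms occur on about $\log T$ scales of deficit. On a typical scale, a policy can afford to lose only about a $1/\log T$ fraction of its good arms. Rejecting an arm of deficit $x$ with that error probability takes about $2\Lambda/x^2$ pulls.

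### 3.2. An Optimal Algorithm

> **Algorithm 1.** Let $m=\lceil\sqrt T\rceil$ and $z=\sqrt{2\Lambda+4\log\Lambda}$. Stop whenever the horizon is reached.
> 1. For $i=1,\dots,m$: pull arm $i$ repeatedly, and drop it at the first $n$ with $D_{i,n}>\delta_T+z/\sqrt n$.
> 2. If all $m$ arms have been dropped, run UCB afresh on them.

**Theorem 3.3.** Under Assumption 3.1, as $T\to\infty$, uniformly over $k\ge\sqrt T$,
$$\mathrm{BR}_{T,k}(\text{Algorithm 1})\le(1+o(1))\sqrt{2T\log T\log\log T}.$$

Neither the algorithm nor the leading constant depends on the prior.

## 4. The Greedy Algorithm

After one pull of each arm, Greedy chooses an arm with the smallest current empirical deficit. Ties may be broken by any rule. Results for SS-Greedy with subsample size $m\le k$ follow from
$$\mathrm{BR}_{T,k}(\text{SS-Greedy})=L_{T,m}(\text{Greedy})-Te_k. \tag{4.1}$$

We give a general bound in §4.1, derive the rates in §4.2, and turn to exact constants in §4.3. The proofs are in Appendix B.

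### 4.1. A General Upper Bound

**Lemma 4.1 (Sample paths).** Run Greedy indefinitely. Almost surely:

(a) $N_i(t)\le\tau_i(V_*)$ for all $i$ and $t$.

(b) Exactly one arm $W$ is pulled infinitely often, and $\Delta_W\le V_W=V_*$.

(c) Every arm $i\ne W$ ends with $D_{i,N_i(\infty)}\ge V_*$.

(d) If $T\ge\sum_i\tau_i(0)$, then $N_i(T)\ge\tau_i(0)$ for all $i$.

**Lemma 4.2 (Generic bound).**
$$L_{T,k}(\text{Greedy})\le 2T\int_0^1(1-F(y))^k\,dy+6k\,\mathbb E\lambda(\Delta/2).$$

The second term is $O(k)$ for every $\beta>0$. The first depends on the survival probability $q$. Call the reward family *capped* if rewards never exceed 1. Call it *noisy* if the variance of $P_\mu$ is bounded away from zero for $\mu$ near 1.

**Lemma 4.3 (Survival).** Let $0<x<y\le1$ and $d=y-x$.

(a) For every family, $q(x,y)\ge d/(3\lambda(d))$.

(b) For a capped family, $d/y\le q(x,y)\le d/\big(yP_{1-x}(\{1\})\big)$.

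(c) For a noisy family, there is $y_0>0$ such that $cd\le q(x,y)\le Cd$ whenever $y\le y_0$.

Under the same assumptions as (a), Bayati et al. (2020) work with a lower bound of order $d^2$.

### 4.2. Tight Regret Rates

**Theorem 4.4.** Let $2\le k\le T$, and let $\mathrm{BR}$ and $L$ be the regret and loss of Greedy.

(a) For every subgaussian family,
$$\mathrm{BR}\le L\le C\Big[k+T\big(\sqrt{\log k}/k\big)^{1/(\beta+1)}\Big].$$

(b) For a capped family, $\mathrm{BR}\le L\le C\,[k+Tk^{-1/\beta}]$.

(c) For a noisy family, there is $k_0$ such that for $k\ge k_0$,
$$c\,[k+Tk^{-1/(\beta+1)}]\le\mathrm{BR}\le L\le C\,[k+Tk^{-1/(\beta+1)}].$$
Moreover, with any number $k\ge k_0$ of arms and any subsample size, SS-Greedy has regret at least $cT^{(\beta+1)/(\beta+2)}$.

Part (a) needs no extra hypothesis, yet it is sharper than the bound that Bayati et al. (2020) prove under their "uniformly upward-looking" condition. Part (c) and Theorem 3.3 show that, for Gaussian rewards, SS-Greedy misses the optimal regret by a factor of at least $T^{1/6-o(1)}$.

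### 4.3. Exact Asymptotics

Define
$$A=\mathbb E[\Delta\,\tau(0)],\qquad r_k=\mathbb E\Delta_W .$$
Thus $A$ is the expected loss from pulling a fresh arm until its sample mean falls below 1. It is positive and finite, and it equals 1 for Bernoulli rewards.

**Theorem 4.5.** Suppose that $f(x)\le Cx^{\beta-1}$. Let $k,T\to\infty$ with
$$k\,\mathbb E[\tau(0)\wedge T]=o(T). \tag{4.2}$$
Then, for every subgaussian family and every fixed $p>0$,
$$\mathrm{BR}_{T,k}(\text{Greedy})=Ak+T(r_k-e_k)+o(k+Tk^{-p}).$$
Condition (4.2) holds whenever $k\log^{3/2}T=o(T^{\beta\wedge1})$.

It remains to evaluate $r_k$. Below, $\Gamma$ is Euler's gamma function.

**Proposition 4.6.** Suppose that $\mathbb P(\Delta\le y)\sim c_*y^\beta$ as $y\downarrow0$, and that one of the following holds.

(i) The family is capped and $P_\mu(\{1\})\to1$ as $\mu\to1$. Put $b=\beta$ and $h=1$.

(ii) The noise $X-\mu$ has a fixed nondegenerate law, or converges weakly to an atomless law as $\mu\to1$. Put $b=\beta+1$. Let $h$ be the mean of the first nonnegative partial sum of i.i.d. draws from that law.

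Then
$$r_k\sim\frac{\beta}{\beta+2}\,\Gamma\!\Big(2+\frac1b\Big)\Big(\frac{(\beta+1)h}{c_*k}\Big)^{1/b}.$$

**Proposition 4.7.** For every $\beta$-regular prior, there is a family satisfying Assumption 2.2 with $r_k\ge c(\sqrt{\log k}/k)^{1/(\beta+1)}$ for all large $k$. Hence, under the hypotheses of Theorem 4.5, the bound in Theorem 4.4(a) is attained up to a constant.

**Corollary 4.8.** Let the prior be uniform, let $k\to\infty$, and let $k=o(T/\log^{3/2}T)$. Then
$$\mathrm{BR}_{T,k}(\text{Greedy})\sim\begin{cases}k+T/(3k)&\text{for Bernoulli rewards,}\\ A_Gk+B_GT/\sqrt k&\text{for }\mathcal N(\mu,1)\text{ rewards,}\end{cases}$$
where, with $\Phi$ the standard normal distribution function,
$$A_G=\int_0^1x\exp\Big(\sum_{n\ge1}\frac{\Phi(-x\sqrt n)}n\Big)dx,\qquad B_G=\frac{2^{1/4}\sqrt\pi}{4}.$$
For any $k\ge T^{2/3}$, the regret of SS-Greedy with the best subsample size is asymptotic to $4\sqrt{T/3}$ in the first case and to $3(A_GB_G^2/4)^{1/3}T^{2/3}$ in the second.

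The optimal loss for infinitely many uniform Bernoulli arms is asymptotic to $\sqrt{2T}$ (Bonald and Proutière 2013). In that case, being greedy costs exactly a factor $\sqrt{8/3}$.

## 5. Comparison with Simulations

The appendix of Bayati et al. (2020) reports simulated ratios of the regret of Greedy to that of SS-Greedy at $T=20000$. It uses $m=\sqrt T$ for Bernoulli rewards and $m=T^{2/3}$ for Gaussian rewards. Table 2 compares their values for the uniform prior with the leading terms from Theorem 4.5, Proposition 4.6 and (4.1). No parameter is fitted.

**Table 2.** Regret of Greedy divided by regret of SS-Greedy.

| Rewards | $k$ | Reported | Predicted |
|---|---|---|---|
| Bernoulli | 1000 | 3.22 | 3.25 |
| Bernoulli | 3000 | 9.29 | 9.29 |
| Gaussian | 1000 | 1.20 | 1.18 |
| Gaussian | 3000 | 2.68 | 2.81 |

## 6. General $\beta$-Regular Priors

Optimizing $m$ in (4.1) and Theorem 4.4 gives Table 3, provided $k$ is at least the optimizing $m$. We write $\bar\beta=\max(\beta,1)$. For $\beta<1$, the exponent improves in all three rows.

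**Table 3.** Regret of SS-Greedy with the best subsample size.

| Rewards | Bayati et al. (2020) | This paper |
|---|---|---|
| Subgaussian | $\tilde O(T^{(\bar\beta+2)/(\bar\beta+3)})$ | $O(T^{(\beta+1)/(\beta+2)}(\log T)^{1/(2\beta+4)})$ |
| Noisy | $\tilde O(T^{(\bar\beta+1)/(\bar\beta+2)})$ | $\Theta(T^{(\beta+1)/(\beta+2)})$ |
| Capped | $\tilde O(T^{\bar\beta/(\bar\beta+1)})$, Bernoulli only | $O(T^{\beta/(\beta+1)})$ |

## 7. Conclusion

The value of free exploration depends on the noise of the best arms. For a 1-regular prior, SS-Greedy attains the order $\sqrt T$ when rewards are capped, and cannot beat $T^{2/3}$ when they are noisy. In the Gaussian case, a confidence allowance of order $\sqrt{(\log\log T)/n}$ restores optimality, including the constant. We have identified the optimum over all policies only under Assumption 3.1. Other noise laws, other values of $\beta$, and contextual rewards remain to be treated.

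## Appendix A. Proofs for §3

### A.1. Proof of Theorem 3.2

Fix $\varepsilon\in(0,1)$ and let $\delta=(1-\varepsilon)\delta_T$. We show that, for large $T$, every stopping time $N\in\{1,\dots,T\}$ of the rewards of a single arm satisfies
$$\mathbb E[(\Delta-\delta)^+N]\ge\mathbb E[(\delta-\Delta)^+N]. \tag{A.1}$$

This suffices. Condition on the reward sequences of the arms other than $i$, and on the policy's random seed. Then $N_i(T)$ is either identically zero or such a stopping time. So $\mathbb E[(\Delta_i-\delta)N_i(T)]\ge0$, and summing over $i$ gives $L_{T,k}(\pi)\ge T\delta$. Finally, $Te_k=O(\sqrt T)=o(T\delta_T)$.

Choose $\eta\in(0,1/4)$ with $(1-\eta)(1-4\eta)>(1-\varepsilon)^2$. All estimates below are uniform in $N$ and $x$. Let $\mathcal F_t$ be generated by the first $\lfloor t\rfloor$ rewards, and put
$$u(t)=\mathbb P_0(N>t),\qquad s=u(T^{1-\eta}).$$

*Step 1: short samples.* On $\mathcal F_n$, the likelihood ratio $d\mathbb P_x/d\mathbb P_0$ is $\exp(nxD_n-nx^2/2)$. Suppose $nx^2\le\Lambda^{-4}$. Then this ratio is $1+o(1)$ on $\{\sqrt n|D_n|\le\Lambda\}$. The complement has probability $O(e^{-\Lambda^2/4})$ under both measures. Hence, for every $\mathcal F_n$-measurable $\phi\in[0,1]$,
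$$\mathbb E_x\phi=(1+o(1))\,\mathbb E_0\phi+O(e^{-\Lambda^2/4}). \tag{A.2}$$
The additive error is smaller than every negative power of $\log T$.

*Step 2: good arms.* For $x\le\delta$, bound $\mathbb E_xN\le T^{1-\eta}+T\,\mathbb P_x(N>T^{1-\eta})$ and apply (A.2). Since $\mathbb E(\delta-\Delta)^+\sim c_*\delta^2/2$,
$$\mathbb E[(\delta-\Delta)^+N]\le(1+o(1))\,c_*(1-\varepsilon)^2s\Lambda\log T+o(1/\log T). \tag{A.3}$$
If $s\le\log^{-2}T$, this tends to zero, while the left side of (A.1) is at least $\mathbb E\Delta-\delta$. We may therefore assume $s>\log^{-2}T$. Then $\psi(t)=-\log u(t)$ is nondecreasing and lies in $[0,2\Lambda]$ for $t\le T^{1-\eta}$.

*Step 3: one scale of bad arms.* For $x\in\mathcal J=[T^{-1/2+\eta},T^{-\eta}]$, put
$$t_0=\Lambda^{-4}x^{-2},\qquad t_1=2(1-\eta)\Lambda x^{-2}\le T^{1-\eta}.$$
Consider the log-likelihood ratio of the observations with indices in $(t_0,t_1]$. Under $\mathbb P_x$ it is independent of $\mathcal F_{t_0}$ and normal, with mean $v\le(1-\eta)\Lambda$ and variance $2v$. It exceeds $(1-\eta/2)\Lambda$ with probability $o(1)$. Writing $\ell=(\log T)^{1-\eta/2}$, we therefore have, on $\{N>t_0\}$,
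$$\mathbb P_x(N\le t_1\mid\mathcal F_{t_0})\le o(1)+\ell\,\mathbb P_0(N\le t_1\mid\mathcal F_{t_0}).$$
Let $\phi=\mathbb P_x(N>t_1\mid\mathcal F_{t_0})$. Since $1-u(t_1)/u(t_0)\le\psi(t_1)-\psi(t_0)$,
$$\mathbb E_0\phi\ge u(t_0)\big[1-o(1)-\ell(\psi(t_1)-\psi(t_0))\big].$$
Because $\mathbb E_0\phi\ge0$ and $u(t_0)\ge s$, we may replace $u(t_0)$ by $s$. Then (A.2) gives
$$\mathbb P_x(N>t_1)\ge s\big[1-o(1)-\ell(\psi(t_1)-\psi(t_0))\big]. \tag{A.4}$$

*Step 4: all scales.* The shift $\rho=\log(t_1/t_0)=O(\log\Lambda)$ does not depend on $x$. In the variable $\log t_0$, the following integral telescopes:
$$\int_{\mathcal J}(\psi(t_1)-\psi(t_0))\frac{dx}x\le\Lambda\rho .$$
Also $\ell\Lambda\rho=o(\log T)$ and $\int_{\mathcal J}dx/x=(\tfrac12-2\eta)\log T$. On $\mathcal J$ we have $(x-\delta)f(x)\sim c_*x$ uniformly. By (A.4),
$$\mathbb E[(\Delta-\delta)^+N]\ge\int_{\mathcal J}(x-\delta)\,t_1\,\mathbb P_x(N>t_1)f(x)\,dx\ge(1-o(1))\,c_*(1-\eta)(1-4\eta)\,s\Lambda\log T .$$
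Comparison with (A.3) proves (A.1). ∎

### A.2. Proof of Theorem 3.3

Write $\delta=\delta_T$. First run step 1 of the algorithm on an infinite supply of arms. Its loss is
$$T\delta+\mathbb E\sum_i(\Delta_i-\delta)^+N_i(T)-\mathbb E\sum_i(\delta-\Delta_i)^+N_i(T). \tag{A.5}$$
Let $\nu_i$ be the sample size at which arm $i$ would be dropped, truncated at $T$.

*One arm.* Suppose $x\le\delta$. Split $[1,T]$ into $O(\Lambda\log T)$ geometric blocks of ratio $r=1+1/\Lambda$. By the Gaussian maximal inequality, the arm is dropped in a given block with probability at most
$$e^{-z^2/(2r)}\le\frac{e^2}{\Lambda^2\log T}.$$
So it is dropped within $T$ pulls with probability $O(1/\Lambda)$.

Suppose instead that $d=x-\delta>0$, and let $G$ be standard normal. Then $\mathbb P_x(\nu>n)\le\mathbb P(z+G\ge d\sqrt n)$. Summing over $n$ gives
$$\mathbb E_x\nu\le T\wedge\frac{z^2+2}{d^2}.$$
Integrating against $f$ yields
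$$\mathbb E[(\Delta-\delta)^+\nu]\le(1+o(1))\,c_*\Lambda\log T,\qquad\mathbb E[\nu;\Delta>\delta]=O(\sqrt{\Lambda T}). \tag{A.6}$$

*The second term of (A.5).* Call an arm *secure* if $\Delta\le\delta$ and it would survive $T$ pulls. This has probability $(1+o(1))c_*\delta$. No arm after the first secure one is pulled. By Wald's identity and (A.6), the second term is at most
$$(1+o(1))\,\Lambda(\log T)/\delta=(1+o(1))\,T\delta/2 .$$

*The third term.* Let $j$ be the first arm with $\Delta_j\le\delta$. By (A.6), $\mathbb E\sum_{i<j}\nu_i=O(T/\sqrt{\log T})$. Thus, with probability $1-o(1)$, arm $j$ is secure and receives $(1-o(1))T$ pulls. The variable $\delta-\Delta_j$ lies in $[0,\delta]$ and has mean $(1+o(1))\delta/2$. So the subtracted expectation is at least $(1-o(1))T\delta/2$. Altogether, (A.5) is at most $(1+o(1))T\delta$.

*Running out of arms.* Algorithm 1 agrees with this policy until step 2 begins. That requires none of the first $m$ arms to be secure, which has probability at most $e^{-\sqrt{\log T}}$ for large $T$.

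UCB pulls an arm with gap $\gamma\in(0,1]$ at most $C\gamma^{-2}\log T$ times in expectation (Lattimore and Szepesvári 2020, Chapter 8). An arm with $\Delta_i>2\min_{l\le m}\Delta_l+T^{-1/2}$ has gap at least $\Delta_i/2$. Given the means and the past, the expected loss in step 2 is therefore at most
$$\Xi=2T\min_{i\le m}\Delta_i+\sqrt T+C\log T\sum_{i\le m}\frac1{\max(\Delta_i,T^{-1/2})}.$$
The sum has mean $O(\sqrt T\log T)$ and variance $O(T)$, and $\mathbb E\min_{i\le m}\Delta_i^2=O(1/T)$. Hence $\mathbb E\Xi^2=O(T\log^4T)$. By Cauchy–Schwarz, step 2 adds $o(\sqrt T)$ to the loss. Since $\mathrm{BR}\le L$, the theorem follows. ∎

## Appendix B. Proofs for §4

We use the random walk facts of Appendix C in two ways. For an arm of deficit $x<y$, take steps $Z=X-1+y$. Then $q(x,y)=\mathbb P(I\ge0)$ and $\tau(y)=\sigma$. For $x>y\ge0$, take steps $Z=1-y-X$. Then (C.1) and Lemma C.1(b) give
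$$\mathbb E_x\tau(y)\le\frac{3\lambda(x-y)}{x-y}. \tag{B.1}$$

### B.1. Proofs of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* (a) After initialization, the chosen arm has the smallest current empirical deficit. That value is at most the current empirical deficit of an arm attaining $V_*$, so it is at most $V_*$.

(b) The $\Delta_i$ are almost surely distinct. If two arms were pulled infinitely often, their empirical deficits would converge to different limits, and the worse arm would eventually never be chosen. So $W$ is unique. By (a), $\tau_W(V_*)=\infty$, which gives $V_W=V_*$.

(c) Let $D$ be the final empirical deficit of arm $i$, and suppose $D<V_W$. The set $\{n:D_{W,n}>D\}$ is nonempty. It is finite, because after the last pull of $i$, arm $W$ is chosen only when its empirical deficit is at most $D$. Let $n$ be its largest element.

When $W$ receives pull $n+1$, arm $i$ has empirical deficit at least $D_{W,n}>D$. Hence $i$ is pulled again. At its next pull, $W$ has some sample size $n'>n$, and $D_{W,n'}\ge D_{W,n}>D$. This contradicts the choice of $n$.

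(d) An arm with $1\le N_i<\tau_i(0)$ has nonpositive empirical deficit, and an arm with $N_j=\tau_j(0)$ has a positive one. So no arm passes its $\tau_j(0)$ until every arm has reached its own. ∎

*Proof of Lemma 4.2.* Arms with $\Delta_i\le2V_*$ contribute at most $2T(V_*\wedge1)$ in total, and $\mathbb E(V_*\wedge1)=\int_0^1(1-F(y))^kdy$. Every other arm has $N_i(T)\le\tau_i(\Delta_i/2)$ by Lemma 4.1(a). By (B.1), $x\,\mathbb E_x\tau(x/2)\le6\lambda(x/2)$. ∎

*Proof of Lemma 4.3.* Part (a) follows from Lemma C.1(b). For the rest, use $q=d/\mathbb EH$ from (C.1), together with $H\ge Z_1^+$.

(b) Here $Z\le y$, so $H\le y$. Also $\mathbb EZ^+\ge yP_{1-x}(\{1\})$.

(c) For small $x$, the noise $\xi=X-\mu$ has variance bounded below and fourth moment bounded above. Hölder's inequality gives $\mathbb E\xi^+=\mathbb E\xi^-\ge c$. Hence
$$\mathbb EH\ge\mathbb EZ^+\ge c. \tag{B.2}$$
By the Paley–Zygmund inequality, there is $c_1>0$ with $\mathbb P(Z\le-c_1)\ge c_1$ for all small $y$.

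Let $U=\sum_{n\ge0}\mathbb P(S_1,\dots,S_n<0,\ S_n\in\cdot\,)$. By duality, $U$ is the expected counting measure of the strict descending ladder points, including the origin. From each such point, the next step creates a ladder point at least $c_1$ lower with probability at least $c_1$. So $U$ gives mass at most $C$ to every unit interval. Conditioning on the position just before the walk becomes nonnegative, we get
$$\mathbb P(H>t)\le C\sum_{j\ge0}\mathbb P(Z>t+j),\qquad t\ge0. \tag{B.3}$$
By Assumption 2.2, the variables $H$ are thus uniformly integrable over $x<y\le y_0$. In particular $\mathbb EH\le C$. ∎

### B.2. Proof of Theorem 4.4

*Upper bounds.* We have $F(y)\ge\mathbb P(\Delta\le y/2)\inf_{0<x\le y/2}q(x,y)$. In the three cases, Lemma 4.3 gives, for $y\in(0,1]$,
$$F(y)\ge cy^{\beta+1}/\lambda(y),\qquad F(y)\ge cy^\beta,\qquad F(y)\ge cy^{\beta+1}. \tag{B.4}$$
The third bound extends beyond $y_0$ because $F$ is nondecreasing.

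Insert these into Lemma 4.2, and use $\int_0^\infty e^{-ty^b}dy=\Gamma(1+1/b)\,t^{-1/b}$. In case (a), the range $y\le1/k$ contributes at most $1/k$ to the integral, and $\lambda(y)\le\lambda(1/k)$ elsewhere. Assumption 2.1 makes $\mathbb E\lambda(\Delta/2)$ finite.

*Lower bound in (c).* The initial pulls give $\mathrm{BR}\ge k(e_1-e_k)\ge ck$. Let $\delta=k^{-1/(\beta+1)}$. If $T<\delta^{-2}$, then $T\delta\le1/\delta\le k$ and we are done. So assume $\sqrt T\le T\delta$.

By (B.4), there is a constant $K\ge1$ such that $y=K\delta$ satisfies $\mathbb P(V_*>y)\le1/4$ and $y\le y_0$ for large $k$. For $x<y$, Lemma C.1(c) and (B.2) give $\mathbb E_x[\tau(y)\wedge T]\le CKT\delta$. By Lemma 4.1(a), for $\varepsilon\in(0,1)$, the expected number of pulls of arms with $\Delta_i\le\varepsilon\delta$ is at most
$$T/4+k\,C_0(\varepsilon\delta)^\beta\,CKT\delta=T/4+C_0CK\varepsilon^\beta T .$$
This is at most $T/2$ for a small constant $\varepsilon$. Hence $L\ge\varepsilon\delta T/2$. Since $e_k=o(\delta)$, we get $\mathrm{BR}\ge cT\delta$ for large $k$.

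*SS-Greedy.* For $k_0\le m\le T$, (4.1) shows that the regret is at least
$$\mathrm{BR}_{T,m}(\text{Greedy})\ge c\,[m+Tm^{-1/(\beta+1)}]\ge cT^{(\beta+1)/(\beta+2)}.$$
For $m<k_0$ it is at least $T(e_{k_0-1}-e_{k_0})$. For $m>T$ it equals $T(e_1-e_k)$. Both are linear in $T$. ∎

### B.3. Proof of Theorem 4.5

Write $N_i=N_i(T)$, $\varepsilon_k=k^{-1/(\beta+2)}$ and $\mathcal E=\{V_*\le\varepsilon_k\}$. By (B.4), $\mathbb P(\mathcal E^c)=o(k^{-p})$. We have
$$L_{T,k}(\text{Greedy})-Tr_k=\mathbb E\sum_{i\ne W}(\Delta_i-\Delta_W)N_i ,$$
and the sum is at most $T$ in absolute value. Since $\Delta_W\le V_*$, this expectation equals $M+O(R)+o(Tk^{-p})$, where
$$M=\mathbb E\Big[\sum_i\Delta_iN_i\mathbf 1\{\Delta_i>2V_*\};\mathcal E\Big],\qquad R=\mathbb E\Big[V_*\sum_{i\ne W}N_i;\mathcal E\Big].$$

*Step 1: $R=o(k+Tk^{-p})$.* Define
$$\kappa_i(y)=\sup\{n\in\mathbb N:\ 1\le n\le\tau_i(y),\ D_{i,n}\ge y\},\qquad\sup\emptyset=0 .$$
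For $i\ne W$, Lemma 4.1 gives $N_i\le\kappa_i(V_*)$ and $V_*=\min_{j\ne i}V_j$. For each fixed $i$, this last minimum is independent of arm $i$. Therefore
$$R\le k\sup_{0<y\le\varepsilon_k}y\,\mathbb E[\kappa(y)\wedge T].$$
By (B.1) when $x>y$, and by Lemma C.1(d) when $x<y$,
$$\mathbb E_x\kappa(y)\le C\lambda(|x-y|)/|x-y| .$$

Fix $y\le\varepsilon_k$, so that $\log k\le C\log(1/y)$. The range $|x-y|\le yk^{-p-1}$ contributes at most $CTy^{\beta+1}k^{-p-1}$ to $y\,\mathbb E[\kappa(y)\wedge T]$. Outside this range, $\lambda(|x-y|)\le C\lambda(y)$, and the integral of $yf(x)/|x-y|$ is at most

- $Cy^\beta$ over $x<y/2$;
- $Cy^\beta\log k$ over $yk^{-p-1}<|x-y|\le y/2$;
- $Cy\int_y^1x^{\beta-2}dx$ over $x>3y/2$.

The total contribution from outside the range is thus $O(y^{\beta\wedge1}\log^{3/2}(e/y))$. This tends to zero uniformly over $y\le\varepsilon_k$, which proves Step 1.

*Step 2: $M\le(A+o(1))k$.* Lemma 4.1(a) gives
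$$M\le k\,\mathbb E\big[\Delta\,\tau(\varepsilon_k\wedge(\Delta/2))\big].$$
Since $\tau$ is defined by a strict inequality, $\tau(y)\downarrow\tau(0)$ as $y\downarrow0$. The variable $\Delta\tau(\Delta/2)$ is integrable by (B.1), so dominated convergence applies.

*Step 3: $M\ge(A-o(1))k$.* Let $\mathcal E'=\{\sum_i\tau_i(0)\le T\}$. Markov's inequality for $\sum_i(\tau_i(0)\wedge T)$ and (4.2) give $\mathbb P(\mathcal E')\to1$. By Lemma 4.1(d),
$$M\ge k\,\mathbb E\big[\Delta_1\tau_1(0);\ \mathcal E\cap\mathcal E'\cap\{\Delta_1>2\varepsilon_k\}\big].$$
The event has probability tending to one, so the expectation tends to $A$.

Finally, (B.1) and the density bound give
$$\mathbb E[\tau(0)\wedge T]\le\mathbb E\big[T\wedge(3\lambda(\Delta)/\Delta)\big]\le CT^{1-(\beta\wedge1)}\log^{3/2}T ,$$
which proves the sufficient condition for (4.2). ∎

### B.4. Proof of Proposition 4.6

We first claim that, uniformly over $0<x<y$ as $y\downarrow0$,
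$$q(x,y)\sim(y-x)\,y^{b-\beta-1}/h. \tag{B.5}$$
In case (i), this is Lemma 4.3(b).

In case (ii), the family is noisy, and we must show that $\mathbb EH\to h$ along every sequence with $0<x<y\to0$. Couple the steps so that they converge almost surely to those of the limiting walk. That walk is centered and nondegenerate, so it first becomes nonnegative at a finite time $n\ge1$.

The approximating walks eventually first become nonnegative at the same time. For a fixed noise law, this holds because their drift is positive and tends to zero. For an atomless limit, it holds because no limiting partial sum is zero. So $H$ converges almost surely, and (B.3) gives convergence of the means. This proves (B.5).

Let $G(y)=\mathbb E[\Delta;V\le y]$ and $a=c_*/((\beta+1)h)$. Integration by parts gives
$$\mathbb E(y-\Delta)^+\sim\frac{c_*y^{\beta+1}}{\beta+1},\qquad\mathbb E[\Delta(y-\Delta)^+]\sim\frac{c_*\beta y^{\beta+2}}{(\beta+1)(\beta+2)}.$$
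Since $q(x,y)=0$ for $x>y$, (B.5) yields
$$F(y)\sim ay^b,\qquad G(y)\sim\frac\beta{\beta+2}\,ay^{b+1}.$$

The arm $W$ minimizes $V_i$. Whatever happens at ties,
$$k\int(1-F(y))^{k-1}dG(y)\le r_k\le k\int(1-F(y-))^{k-1}dG(y).$$
Fix $\eta\in(0,1)$. Near zero, both $1-F(y)$ and $1-F(y-)$ lie between $e^{-(1+\eta)ay^b}$ and $e^{-(1-\eta)ay^b}$. Values of $y$ bounded away from zero contribute an exponentially small amount. By Fubini's theorem and dominated convergence, as $t\to\infty$,
$$\int e^{-ty^b}dG(y)=\int_0^\infty G\big((w/t)^{1/b}\big)e^{-w}dw\sim\frac{\beta a}{\beta+2}\,\Gamma(2+1/b)\,t^{-1-1/b}.$$
Take $t=(1\pm\eta)a(k-1)$ and let $\eta\downarrow0$. ∎

### B.5. Proof of Proposition 4.7

Let $\alpha=\beta/(\beta+2)$ and $s=x^\alpha$. When $0<s\le e^{-4}$, give an arm of deficit $x$ the reward
$$X=1-s+B\chi,\qquad B=\sqrt{\log(1/s)},\qquad\chi\sim\text{Bernoulli}(\theta),\quad\theta=(s-x)/B .$$
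For all other $x$, let $X=1-x$. In both cases the mean is $1-x$.

The inequality of Kearns and Saul (1998) states that
$$\log\mathbb Ee^{t(\chi-\theta)}\le\frac{(1-2\theta)t^2}{4\log((1-\theta)/\theta)}.$$
Since $\theta\le s/2$, we have $(1-\theta)/\theta\ge1/s$. So Assumption 2.2 holds.

Let $y$ be small and $y^{1/\alpha}<x<y$, so that $s>y$. The step $Z=y-s+B\chi$ is either negative or at least $B/2$. Lemma C.1(a) then gives
$$q(x,y)\le4y/B\le Cy/\lambda(y).$$

Put $\delta=(\sqrt{\log k}/k)^{1/(\beta+1)}$. By (B.4), there is a constant $K\ge1$ such that $y=K\delta$ satisfies $\mathbb P(V_*>y)\le1/4$ for large $k$. For $\varepsilon\in(0,1)$, a union bound gives
$$\mathbb P(\Delta_W\le\varepsilon\delta)\le\frac14+kC_0y^{\beta+2}+Ck(\varepsilon\delta)^\beta\frac y{\lambda(y)}\le\frac14+o(1)+CK\varepsilon^\beta .$$
For a small constant $\varepsilon$ this is at most $1/2$, so $r_k\ge\varepsilon\delta/2$. The last assertion follows from Theorem 4.5, because $e_k=o(\delta)$. ∎

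### B.6. Proof of Corollary 4.8

Here $\beta=c_*=1$ and $e_k=1/(k+1)$. For Bernoulli rewards, $\tau(0)$ is the time of the first failure, so $A=1$. Proposition 4.6(i) gives $r_k\sim4/(3k)$.

For Gaussian rewards we use two classical formulas. The mean ladder height of a standard normal walk is $h=1/\sqrt2$ (Feller 1971, §XVIII.5). Also $\mathbb E_x\tau(0)=\exp\big(\sum_n\Phi(-x\sqrt n)/n\big)$ (Siegmund 1985, Chapter VIII). These give $A=A_G$ and $r_k\sim B_G/\sqrt k$. Theorem 4.5 now yields both equivalents for Greedy.

For SS-Greedy, $Te_k\le T^{1/3}$ is negligible in (4.1). Sizes $m\le T^{0.1}$ and $m\ge T^{0.9}$ have loss $\Omega(T^{0.9})$. Between them, Theorem 4.5 applies along every sequence. It remains to minimize $m+4T/(3m)$ and $A_Gm+B_GT/\sqrt m$. The minimizers are $2\sqrt{T/3}$ and $(B_GT/(2A_G))^{2/3}$. Both are at most $k$ for large $T$, since $A_G\ge1/2$. ∎

## Appendix C. Useful Lemmas on Random Walks

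Let $Z,Z_1,Z_2,\dots$ be i.i.d. with mean $d\in(0,1]$, and let $Z-d$ be 1-subgaussian. Write $S_n$ for the partial sums, with $S_0=0$. Set
$$I=\inf_{n\ge1}S_n,\qquad\sigma=\inf\{n\ge1:S_n<0\},$$
and let $H$ be the first nonnegative value among $S_1,S_2,\dots$.

We use the duality lemma (Feller 1971, §XII.2). Reversing the first $n$ steps preserves $S_n$ and maps $\{S_1,\dots,S_n\ge0\}$ to $\{S_n\ge S_j\text{ for all }j<n\}$. The same holds with $\le$ or $<$ in place of $\ge$. Summing over $n$ counts descending ladder epochs, whose number is geometric. Together with Wald's identity, this gives
$$\mathbb E\inf\{n\ge1:S_n>0\}=\frac1{\mathbb P(I>0)},\qquad\mathbb EH=\frac d{\mathbb P(I\ge0)}. \tag{C.1}$$

**Lemma C.1.**

(a) $d\le\mathbb E[Z_1;I>0]\le\mathbb E[Z_1;I\ge0]\le2d$.

(b) $\mathbb P(I>0)\ge d/(3\lambda(d))$.

(c) $\mathbb E[\sigma\wedge T]\,\mathbb EZ^+\le Td+2\sqrt T$.

(d) Let $\kappa=\sup\{n\in\mathbb N:1\le n\le\sigma,\ S_n\le0\}$, with $\sup\emptyset=0$. Then $\mathbb E\kappa\le C\lambda(d)/d$ for an absolute constant $C$.

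*Proof.* (a) Write $I=Z_1-J$, where $J=\sup_{n\ge1}(S_1-S_n)$. The variable $J$ is independent of $Z_1$ and has the law of $I^-$. It is integrable, because $e^{-2dS_n}$ is a supermartingale. Taking expectations gives $\mathbb EI^+-\mathbb EI^-=d-\mathbb EI^-$, that is,
$$\mathbb EI^+=d .$$
The first two inequalities follow because $I\le Z_1$.

For the third, let $\varphi(u)=\mathbb P(J\le u)$. The strong Markov property at the first passage below $-u$ gives $\varphi(u+v)\le\varphi(u)+\varphi(v)$ for $u,v\ge0$. Hence $\int_0^t\varphi(u)\,du\ge t\varphi(t)/2$, and
$$d=\mathbb E\int_0^{Z_1^+}\varphi(u)\,du\ge\tfrac12\mathbb E[Z_1^+\varphi(Z_1^+)]=\tfrac12\mathbb E[Z_1;I\ge0].$$

(b) Let $q=\mathbb P(I>0)$, which is positive by (a). Jensen's inequality gives
$$\exp\big(t\,\mathbb E[Z_1-d\mid I>0]\big)\le e^{t^2/2}/q .$$
Optimizing over $t$ and using (a),
$$d\le q\big(1+\sqrt{2\log(1/q)}\big)\le\sqrt3\,q\lambda(q).$$
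Since $q\lambda(q)\le\sqrt q$, we have $q\ge d^2/3$. Hence $\lambda(q)\le\sqrt3\lambda(d)$, and (b) follows.

(c) Let $R_n=\max_{0\le j\le n}S_j$. Then $R_{n+1}-R_n\ge Z_{n+1}^+\mathbf 1\{S_n=R_n\}$. By duality, $\mathbb P(S_n=R_n)=\mathbb P(\sigma>n)$. Summing over $n<T$ gives $\mathbb E[\sigma\wedge T]\,\mathbb EZ^+\le\mathbb ER_T$. Doob's $L^2$ inequality gives $\mathbb ER_T\le Td+2\sqrt T$.

(d) Let $a=\mathbb E|Z|\ge d$ and $B=C_1\lambda(d)$, where $C_1\ge2$ is a large absolute constant. Cauchy–Schwarz and the subgaussian tail bound give
$$\mathbb E[Z^2e^{|Z|};|Z|>B]\le Ce^{-(B-1)^2/4}\le d .$$
Hence $\mathbb E[Z^2e^{|Z|/B}]\le eBa+d\le4Ba$.

Put $\gamma=d/(8Ba)\le1/B$. Taylor's formula and $\mathbb EZ^+\ge a/2$ give
$$\mathbb Ee^{-\gamma Z}\le1-\gamma d+\frac{\gamma d}4\le1,\qquad\mathbb E[1-e^{-\gamma Z^+}]\ge\frac{\gamma a}2-\frac{\gamma d}4\ge\frac d{32B}.$$

The event $\{\kappa>n\}$ requires $\sigma>n$ and $S_j\le0$ for some $j>n$. The maximal inequality for the supermartingale $e^{-\gamma S_j}$ therefore gives $\mathbb P(\kappa>n)\le\mathbb E[e^{-\gamma S_n};\sigma>n]$. Sum over $n\ge0$ and apply duality. Since $H\ge Z_1^+$,
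$$\mathbb E\kappa\le\sum_{j\ge0}\big(\mathbb Ee^{-\gamma H}\big)^j\le\frac1{\mathbb E[1-e^{-\gamma Z^+}]}\le\frac{32B}d .\qquad∎$$
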